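# Memory and Regret under Convex Performance Criteria in Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed to learn in episodic loop-free Markov decision processes (MDPs) with unknown transitions, changing losses and a convex performance criterion. Let the learner keep $m$ bits between episodes, enough for a policy but not for a model of the transitions. For the min-max criterion over $d\ge2$ losses, we show that the optimal regret in $T$ episodes of length $L$ is $\tilde\Theta\big(LT\min\{1,\sqrt{\ln d/m}\}\big)$. For the risk-sensitive criterion with exponent $c$ and fixed $L$, it is $\tilde\Theta(T/m^c)$ if $c$ is not an integer, and it is sublinear if $c$ is an integer. The linear rates persist, up to logarithmic factors, until the memory can hold the whole model, where the regret drops to order $\sqrt T$. A replay buffer attains the upper bounds. The min-max lower bound comes from evaluating a communication protocol at an imaginary correlation.

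## 1 Introduction

Algorithms for Markov decision processes are commonly divided into model-based ones, which store an estimate of the transition function, and model-free ones, which store only a few numbers per state-action pair. For the total expected loss, the second kind gives up little. It achieves $\sqrt T$ regret when the losses are stationary (Jin et al., 2018), and even when an adversary chooses them (Levy et al., 2026).

Rosenberg and Mansour (2019) extended the adversarial model to *convex performance criteria*. Every transition $(x,a,x')$ carries a vector of losses, and a convex function aggregates the expected losses of an episode. Their examples are the total expected loss, a min-max criterion and a risk-sensitive criterion. Their algorithm, UC-O-REPS, has $\sqrt T$ regret for all three, and it keeps counters for each of the $N\approx|X|^2|A|/L$ possible transitions.

We ask whether these counters are necessary, and what regret is possible without them. We answer for all three criteria. Suppose that the memory $m$ lies between $|X||A|$ and $N$, with polylogarithmic margins, and that $T$ exceeds a polynomial in the size of the MDP. Then the optimal regret is as follows, where $\tilde\Theta$ hides powers of $\ln T$.

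| Criterion | Optimal regret with $m$ bits |
|---|---|
| Total expected loss | sublinear in $T$ |
| Min-max over $d\ge2$ losses | $\tilde\Theta\big(LT\min\{1,\sqrt{\ln d/m}\}\big)$ |
| Risk-sensitive, integer exponent $c$ | sublinear in $T$ |
| Risk-sensitive, non-integer $c$ (fixed $L$) | $\tilde\Theta(T/m^c)$ |

Our main contribution is the two lower bounds. They show that already for the maximum of two losses, $\sqrt T$ regret requires essentially the memory of UC-O-REPS. They hold for i.i.d. losses, full-information feedback and unlimited computation.

The obstacle is that the learner cannot compute a subgradient of its own criterion. That requires combining the transition function, which is revealed slowly, with a loss function that is visible for only one episode. A small memory can carry neither of them to the other. Our constructions therefore use the fact that losses in this model may depend on the next state. Remark 5.1 shows that this is necessary.

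### 1.1 Related Work

For the total expected loss, Li and Tsuchiya (2026) and Zhang (2026) obtain the optimal leading regret $\tilde O(L\sqrt{|X||A|T})$ with model-based algorithms. Levy et al. (2026) obtain $\tilde O(L^{3/2}\sqrt{|X||A|T})$ with $O(|X||A|+\log T)$ memory. For changing convex criteria, the algorithms of Rosenberg and Mansour (2019) and Moreno et al. (2025) are model-based. We know of no earlier memory lower bound for this problem.

Defining model-free learning through space complexity goes back to Strehl et al. (2006). Memory lower bounds are known for parity learning (Raz, 2016) and for prediction with experts (Srinivas et al., 2022; Peng and Rubinstein, 2023). For experts with oblivious losses, polylogarithmic memory still allows regret of order $\sqrt T$ (Peng and Rubinstein, 2023). Here the exponent of $T$ changes.

Our min-max bound is related to the Gap-Hamming problem (Chakrabarti and Regev, 2012). The closest technical work is that of Girish et al. (2023), on the Fourier growth of $b$-bit protocols. They prove bounds of $O(\sqrt b)$ at level one and $\tilde O(b^{3/2})$ at level two, improving on a general bound of $O(b)^k$ at level $k$. We need $O(b)^{k/2}$ at high levels, but only for the signed sum of the coefficients. We derive this from the inequality of Beckner (1975). This does not settle their conjecture, which concerns sums of absolute values.

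Several other ingredients are borrowed:

- Priors with matching moments come from functional estimation (Lepski et al., 1999; Cai and Low, 2011). They parallel the dual polynomials of Sherstov (2011).
- Hybrid arguments over a stream appear, for example, in Kapralov et al. (2015).
- Appendix A combines the conditioning used for set disjointness (Razborov, 1992; Bar-Yossef et al., 2004) with the Fourier argument of Gavinsky et al. (2007).
- Our policy update uses an experts algorithm in every state (Even-Dar et al., 2009), geometric resampling (Neu and Bartók, 2016) and bonuses in the spirit of Luo et al. (2021).

Section 2 defines the problem. Section 3 develops the communication bounds. Section 4 describes the algorithm, and Section 5 states and proves the regret bounds.

## 2 Problem Formulation

We use the model of Rosenberg and Mansour (2019). The state space $X$ consists of layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and $A$ is the action space. An unknown transition function $P$ leads from each layer to the next. A *transition* is a triple in some $X_k\times A\times X_{k+1}$, and $N$ is the number of transitions.

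The loss functions $\ell_1,\dots,\ell_T$ are fixed in advance, and each maps transitions to $[0,1]^d$. In episode $t$ the learner picks a stochastic policy $\pi_t$, observes a trajectory $U_t$ generated by $\pi_t$ and $P$, and then observes all of $\ell_t$.

The occupancy measure $q^\pi(x,a,x')$ is the probability that $\pi$ makes the transition $(x,a,x')$. Its marginals are $q^\pi(x,a)$ and $q^\pi(x)$. Given $q$ and $\ell$, let
$$v_k=\sum_{x\in X_k}\sum_{a,x'}q(x,a,x')\,\ell(x,a,x')$$
be the expected loss of step $k$. A performance criterion is given by a convex function $f(q;\ell)$ of $v_0,\dots,v_{L-1}$. In each example below, $f$ has subgradients in $[0,F]^N$ and values in $[0,FL]$.

**Example 2.1 (TEL).** The total expected loss has $d=1$, $f(q;\ell)=\langle q,\ell\rangle$ and $F=1$.

**Example 2.2 (MM).** The min-max criterion has $f(q;\ell)=\max_{i\le d}\langle q,\ell[i]\rangle$ and $F=1$.

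**Example 2.3 (RISK).** For $\alpha\in[0,1]$ and $c>1$, the risk-sensitive criterion has $d=1$, $F=cL^{c-1}$ and
$$f(q;\ell)=\alpha\Big(\sum_kv_k\Big)^c+(1-\alpha)\sum_kv_k^c .$$

The regret is
$$\hat R_{1:T}=\sum_{t=1}^Tf(q^{\pi_t};\ell_t)-\min_\pi\sum_{t=1}^Tf(q^\pi;\ell_t).$$

**Definition 2.1.** An *$m$-bit learner* has a random seed $\zeta$, a fixed initial string $\mathrm{mem}_1\in\{0,1\}^m$, and arbitrary maps
$$\pi_t=\mathrm{Act}_t(\mathrm{mem}_t,\zeta),\qquad \mathrm{mem}_{t+1}=\mathrm{Update}_t(\mathrm{mem}_t,U_t,\ell_t,\zeta)\in\{0,1\}^m .$$
We write $\mathcal R(m,T)$ for the infimum over such learners of the supremum of $\mathbb E\hat R_{1:T}$ over $P$ and the losses. A superscript names the criterion.

The clock, the randomness and the workspace within an episode are free. This only strengthens the lower bounds.

Throughout, $L\ge3$, $|A|\ge2$, and each inner layer has $S\ge4$ states. Thus $N=(L-2)S^2|A|+2S|A|$. We also assume
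$$T\ge|X|^2|A|,\qquad m\ge|X||A|\log_2T .$$
The symbols $\kappa$ and $C$ denote small and large positive constants that may change between uses. They are absolute, except that for RISK they depend on $c$.

We first record what is possible with memory for a model.

**Lemma 2.1.** If $m\ge CN\ln T$, then $\mathcal R(m,T)\le CFL|X|\sqrt{|A|T\ln T}$ for all three criteria.

*Proof.* This is Theorem 5.1 of Rosenberg and Mansour (2019) with $\delta=1/T$, apart from precision. UC-O-REPS keeps $O(N)$ integer counters and a vector $q_t$. That vector is the projection of some $\tilde q_t\in[0,1]^N$, in unnormalized KL divergence $D$, onto a confidence set determined by the counters.

Round every entry of $\tilde q_t$ up to a positive multiple of $T^{-2}$. Store the result $\tilde q_t^+$, and project it instead. For every $q$ we have $D(q\|\tilde q_t^+)\le D(q\|\tilde q_t)+NT^{-2}$. With their step size $\eta$, the mirror descent bound (their Theorem 5.3) therefore grows by at most $N/(\eta T)=O(F\sqrt T)$. The estimation bound (their Theorem 5.2) uses only that $q_t$ lies in the confidence set. ∎

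## 3 Correlated Inputs

We will turn a learner into a protocol between Alice, who knows the transition function, and Bob, who knows one loss function. This section bounds what such protocols can detect.

A *$b$-bit protocol* may use public and private coins, and it exchanges at most $b$ bits, including its output. Once the coins are fixed, the accepted inputs form a disjoint union of at most $2^b$ rectangles $\mathcal A_j\times\mathcal B_j$. Its *advantage* between two input distributions is the absolute difference of its acceptance probabilities.

Let $\mu$ denote the uniform measure, and take norms with respect to it. Strings $u,y\in\{\pm1\}^n$ are *$\rho$-correlated* if the pairs $(u_e,y_e)$ are independent with law $(1+\rho u_ey_e)/4$. For $z\in\mathbb C$ define
$$\mathcal T_zg(y)=\mathbb E_u\Big[g(u)\prod_e(1+zu_ey_e)\Big].$$

We use Beckner's inequality (Beckner, 1975). If $0<\sigma_0\le1$, $p=1+\sigma_0^2$ and $p'=p/(p-1)$, then
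$$\|\mathcal T_{\mathrm i\sigma}g\|_{p'}\le\|g\|_p\qquad\text{for all real }|\sigma|\le\sigma_0. \tag{1}$$
It is usually stated for $\sigma=\sigma_0$. The other cases follow by composing with the contraction $\mathcal T_{\sigma/\sigma_0}$.

For the same $p$, concavity shows that any $2^b$ or fewer disjoint sets $R_j$ satisfy
$$\sum_j\mu(R_j)^{1/p}\le2^{b(1-1/p)}\le2^{b\sigma_0^2}. \tag{2}$$

**Lemma 3.1.** Let the polynomial $\phi(\rho)$ be the acceptance probability of a $b$-bit protocol on $\rho$-correlated inputs. Then
$$|\phi(z)|\le2^{4b(\operatorname{Im}z)^2}\qquad\text{for all complex }|z|\le1/2 .$$
Consequently, for an integer $1\le r\le b$ and $\epsilon=\frac1{32}\sqrt{r/b}$, the degree-$r$ Taylor polynomial of $\phi$ at $0$ is within $8^{-r}$ of $\phi$ on $|z|\le\epsilon$.

*Proof.* By averaging, we may fix the coins. Write $z=\rho+\mathrm i(1-|\rho|)\sigma$ with $\rho,\sigma$ real, so that $|\sigma|\le2|\operatorname{Im}z|\le1$. The case $\sigma=0$ is trivial. For one coordinate,
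$$\frac{1+zu_ey_e}4=|\rho|\,\frac{1+\operatorname{sgn}(\rho)u_ey_e}4+(1-|\rho|)\,\frac{1+\mathrm i\sigma u_ey_e}4 .$$
The first fraction on the right is a probability distribution. Hence the product over coordinates is a convex combination of complex measures of the following form: some pairs $(u_e,y_e)$ are fixed, and the others have correlation $\mathrm i\sigma$.

Fixing coordinates leaves at most $2^b$ disjoint rectangles. With $p=1+\sigma^2$, Hölder's inequality, (1) and (2) bound their total complex measure by
$$\sum_j\big|\mathbb E[1_{\mathcal B_j}\mathcal T_{\mathrm i\sigma}1_{\mathcal A_j}]\big|\le\sum_j\big(\mu(\mathcal A_j)\mu(\mathcal B_j)\big)^{1/p}\le2^{b\sigma^2}.$$
This proves the first claim.

In particular, $|\phi|\le2^r$ on $|z|\le16\epsilon$. By Cauchy's estimate, the Taylor remainder on $|z|\le\epsilon$ is at most $2^r\sum_{j>r}16^{-j}\le8^{-r}$. ∎

The next lemma shows that one correlated string cannot be detected among many independent ones.

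**Lemma 3.2.** Let $6\le r\le b\le2^r$, $\epsilon=\frac1{32}\sqrt{r/b}$ and $d'=2^{10r}$. Alice holds a uniform $u\in\{\pm1\}^n$, and Bob holds $y^1,\dots,y^{d'}$. In the first distribution all strings are independent and uniform. In the second, one uniformly chosen $y^i$ is instead $\epsilon$-correlated with $u$. Every $b$-bit protocol has advantage at most $2^{-r}$.

*Proof.* Fix the coins. Let $\phi(\rho)$ be the acceptance probability when the chosen string is $\rho$-correlated, and let $\psi=\phi-\phi(0)$. We must bound $|\psi(\epsilon)|$. Bob can generate the index and the other strings privately, so Lemma 3.1 applies to $\phi$.

With $Y=(y^1,\dots,y^{d'})$ uniform,
$$\psi(z)=\sum_j\mathbb E_Y\Big[1_{\mathcal B_j}(Y)\,\frac1{d'}\sum_i\big(\mathcal T_z1_{\mathcal A_j}(y^i)-\mu(\mathcal A_j)\big)\Big].$$
Take $p=1+\epsilon^2$, so that $\sqrt{p'-1}=1/\epsilon$. For i.i.d. complex variables $Z_i$, symmetrization and the inequalities of Khintchine and Minkowski give
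$$\Big\|\sum_{i\le d'}(Z_i-\mathbb EZ_i)\Big\|_{p'}\le2\sqrt{(p'-1)d'}\,\|Z_1\|_{p'}.$$
Together with Hölder's inequality, (1) and (2), this shows that for real $|\sigma|\le\epsilon$,
$$|\psi(\mathrm i\sigma)|\le\frac{2\cdot2^{b\epsilon^2}}{\epsilon\sqrt{d'}}\le64\sqrt b\;2^{r/1024-5r}\le2^{6-4r}\le8^{-r}.$$

Thus the degree-$r$ Taylor polynomial of $\psi$ is bounded by $2\cdot8^{-r}$ on the segment $[-\mathrm i\epsilon,\mathrm i\epsilon]$. By Bernstein's growth inequality, a polynomial of degree $r$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^r$ at $\pm\mathrm i$. After rotating and scaling,
$$|\psi(\epsilon)|\le2(1+\sqrt2)^r8^{-r}+8^{-r}\le2^{-r}. \qquad∎$$

The risk-sensitive criterion is singular only at zero loss, so for it we need inputs that almost never agree. Strings $u,y\in\mathbb Z_3^n$ have *agreement $\rho$* if $u$ is uniform and, independently for each $e$, the symbol $y_e$ equals $u_e$ with probability $\rho$ and is otherwise uniform on the two other values. In a *round-trip* protocol Alice sends one message, Bob replies, and Alice announces the output.

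**Lemma 3.3.** Let $1\le b\le n$, and let $\phi(\rho)$ be the acceptance probability of a $b$-bit round-trip protocol on inputs with agreement $\rho$. Put $\epsilon=1/(64n^{3/4}b^{1/4})$. For every $r$, the degree-$r$ Taylor polynomial of $\phi$ at $0$ is within $4^{-r}$ of $\phi$ on $[0,\epsilon]$.

The proof is in Appendix A.

Lemmas 3.1 and 3.3 say that a protocol is sensitive only to the first few moments of a small random $\rho$. The criteria are sensitive to more, by the following classical fact.

**Fact 3.4.** For every $r\ge1$, each of the following holds for some probability measures $\nu_0,\nu_1$ whose first $r$ moments agree.

(a) They are supported on $[-1,1]$, and $\int|x|\,d(\nu_1-\nu_0)\ge\kappa/r$.

(b) For a given non-integer $c>1$, they are supported on $[0,1]$, and $\int x^c\,d(\nu_1-\nu_0)\ge\kappa r^{-2c}$.

Indeed, by duality the largest possible difference is twice the error of the best uniform approximation by polynomials of degree $r$ (Lepski et al., 1999; Cai and Low, 2011). For $|x|^p$ on $[-1,1]$, with $p>0$ not an even integer, this error is of order $r^{-p}$ (Bernstein, 1938). Part (b) follows from $p=2c$ and the substitution $x\mapsto x^2$.

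## 4 The Algorithm

Our algorithm works in epochs, and it plays a single policy throughout each epoch. It stores a buffer of samples from that policy and uses the buffer to replace the criterion by a linear loss. It then makes one policy optimization step on this loss.

### 4.1 Linearizing from a Buffer

A *linearization rule* stores data from $s$ independent trajectories of a policy with occupancy measure $q$. Given $\ell$, it then outputs a random $z\in[0,1]^N$. The rule has *error $\gamma$* if for all $\ell$ and all occupancy measures $q,q'$,
$$f(q;\ell)-f(q';\ell)\le F\langle q-q',\mathbb Ez\rangle+\gamma. \tag{3}$$

**Lemma 4.1.** There are linearization rules with the following parameters.

(a) For TEL, nothing is stored and $\gamma=0$.

(b) For MM, $s$ transitions are stored and $\gamma=L\sqrt{\ln d/(2s)}$.

(c) For RISK and $s\ge\lceil c-1\rceil$, $sL$ transitions are stored. Here $\gamma=0$ if $c$ is an integer, and $\gamma\le CL^cs^{-c}$ otherwise.

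*Proof.* (a) Take $z=\ell$.

(b) From each trajectory, store the transition made at a uniformly random step. Let $p_i=\langle q,\ell[i]\rangle$, and let $\hat p_i$ be $L$ times the average of $\ell[i]$ over the buffer. Let $i^*$ maximize $p_i$, let $\hat\imath$ maximize $\hat p_i$, and output $z=\ell[\hat\imath]$. Then
$$f(q;\ell)-f(q';\ell)-\langle q-q',z\rangle\le p_{i^*}-p_{\hat\imath}\le(p_{i^*}-\hat p_{i^*})+\max_i(\hat p_i-p_i).$$
The first term on the right has mean zero. Each $\hat p_i-p_i$ is sub-Gaussian with variance proxy $L^2/(4s)$, so the second has mean at most $L\sqrt{\ln d/(2s)}$.

(c) Let $i_0=\lceil c-1\rceil$. Define $\Psi(i)=0$ for $i<i_0$, and
$$\Psi(i)=\frac{i!\;\Gamma(s+2-c)}{s!\;\Gamma(i+2-c)}\qquad(i_0\le i\le s).$$
This function is nondecreasing and $\Psi(s)=1$. For $Z\sim\mathrm{Bin}(s,v)$,
$$\mathbb E\Psi(Z)=v^{c-1}\sum_{i=i_0}^s\frac{\Gamma(s+2-c)}{\Gamma(i+2-c)\,(s-i)!}\,v^{i+1-c}(1-v)^{s-i}.$$

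If $c$ is an integer, the sum is $1$, and we set $\xi=0$. Otherwise the sum vanishes at $v=0$, and its derivative telescopes to the density of $\xi\sim\mathrm{Beta}(i_0+1-c,\;s-i_0+1)$. In that case
$$\mathbb E\xi^c=\frac{\Gamma(i_0+1)\,\Gamma(s+2-c)}{\Gamma(i_0+1-c)\,\Gamma(s+2)}\le Cs^{-c}.$$

In both cases $c\,\mathbb E\Psi(Z)=cv^{c-1}\Pr[\xi\le v]$. This is the derivative of the convex function $g(v)=\mathbb E\max\{v,\xi\}^c$, which satisfies $0\le g(v)-v^c\le\mathbb E\xi^c$. Let $\bar v=\frac1L\sum_kv_k$ and
$$\tilde f(q)=\alpha L^cg(\bar v)+(1-\alpha)\sum_kg(v_k).$$
Then $\tilde f$ is convex and $0\le\tilde f-f\le L^c\,\mathbb E\xi^c$.

Store the $s$ trajectories. For each of them, flip a coin whose bias is its loss at step $k$. The number of heads is $Z_k\sim\mathrm{Bin}(s,v_k)$. Using its average loss instead gives $\bar Z\sim\mathrm{Bin}(s,\bar v)$. For $x\in X_k$, output
$$z(x,a,x')=\big(\alpha\Psi(\bar Z)+(1-\alpha)L^{1-c}\Psi(Z_k)\big)\,\ell(x,a,x').$$
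Then $F\,\mathbb Ez=\nabla\tilde f(q)$, and (3) follows from the convexity of $\tilde f$. ∎

### 4.2 Policy Update

Set $K=\lceil T^{1/4}\rceil$, $B=\lceil T^{1/2}\rceil$ and $\eta=1/(4L^2|A|K)$. Fix a linearization rule with $s\le K$.

**Algorithm 1 (Buffered Policy Optimization).** Initialize integer scores $G(x,a)=0$. In every epoch, play $\pi(a|x)\propto e^{-\eta G(x,a)}$ and do the following.

1. Run $K$ episodes, and refill the buffer from the first $s$ of them.
2. For each $k=0,\dots,L-1$, run $K$ further episodes. For $x\in X_k$, let $\iota(x)\in\{0,1\}$ indicate whether they visit $x$. Let $W(x)$ be the index of the first one that does, or $K$ if none does.
3. Run $B$ *main* episodes, one of which is chosen uniformly as the *probe*. At the probe, apply the rule to the current loss function to get $z$. Along the probe's trajectory $(x_0,a_0,\dots,x_L)$, set $\hat V_L=0$ and
$$\hat Q_k=z(x_k,a_k,x_{k+1})+\hat V_{k+1},\qquad\hat V_k=\iota(x_k)\hat Q_k+1-\frac{W(x_k)}K .$$
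Let $\hat g(x_k,a_k)$ be an unbiased random rounding of $W(x_k)\hat Q_k/\pi(a_k|x_k)$ to an adjacent integer. Let $\hat g=0$ elsewhere.
4. At the end of the epoch, set $G\leftarrow G+\hat g$.

If an entry of $G+\hat g$ would ever exceed $T^4$, the algorithm discards $\hat g$ and stops updating. Apart from the buffer, it therefore keeps $O(|X||A|\ln T)$ bits. Each stored transition takes $O(\ln T)$ bits.

## 5 Analysis

We now state our main results. Their upper bounds follow from Theorem 5.3, and their lower bounds from Theorems 5.4 and 5.5.

**Theorem 5.1.** Let $d\ge2$, $T\ge(|X||A|)^{12}$ and $C|X||A|\ln T\le m\le\kappa N/\ln T$. Then
$$\frac{\kappa LT}{\ln T}\min\Big\{1,\sqrt{\frac{\ln d}m}\Big\}\le\mathcal R^{MM}(m,T)\le CLT\min\Big\{1,\sqrt{\frac{\ln d\,\ln T}m}\Big\}.$$

**Theorem 5.2.** Let $c>1$, $\alpha\in[0,1]$, $T\ge(|X||A|)^C$ and $m\ge C|X||A|\ln T$.

(a) If $c$ is an integer, then $\mathcal R^{RISK}(m,T)\le CL^c(|X|+L^2|A|\ln|A|)\,T^{3/4}$.

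(b) If $c$ is not an integer and $m\le N/(L\ln^CT)$, then
$$\frac1{\ln^CT}\cdot\frac T{m^c}\le\mathcal R^{RISK}(m,T)\le(L\ln T)^C\cdot\frac T{m^c}.$$

Combining Theorem 5.1 with Lemma 2.1 gives a threshold.

**Corollary 5.1.** For the min-max criterion with $d\ge2$ and $T\ge(|X||A|)^{12}$, memory $CN\ln T$ suffices for regret $\tilde O(L|X|\sqrt{|A|T})$. Memory at most $\kappa N/\ln T$ forces regret $\tilde\Omega(LT/\sqrt N)$.

### 5.1 Bounding the Regret from Above

**Theorem 5.3.** With a linearization rule of error $\gamma$, Algorithm 1 satisfies
$$\mathbb E\hat R_{1:T}\le\gamma T+CFL\big(|X|+L^2|A|\ln|A|\big)T^{3/4}.$$

*Proof.* We first ignore the cap on $G$. Let $\pi^*$ be a best policy in hindsight and $q^*$ its occupancy measure. They are deterministic, because the losses are fixed in advance. Sums over states exclude $x_L$.

*The estimates.* Consider one epoch, with policy $\pi$ and occupancy measure $q$. Condition on the earlier epochs, the position of the probe, and $z$. The $L$ groups of episodes in Step 2 and the probe's trajectory remain mutually independent. Put
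$$w(x)=\mathbb E\,\iota(x)=1-(1-q(x))^K,\qquad\bar W(x)=\mathbb EW(x)=\sum_{i=0}^{K-1}(1-q(x))^i .$$
Then $q(x)\bar W(x)=w(x)\le1$. Comparing coefficients also gives
$$\mathbb EW(x)^2=\sum_{i=0}^{K-1}(2i+1)(1-q(x))^i\le2\bar W(x)^2 .$$

Write $\langle\pi,Q\rangle_x=\sum_a\pi(a|x)Q(x,a)$. Define $V(x_L)=0$ and
$$Q(x,a)=\sum_{x'}P(x'|x,a)\big(z(x,a,x')+V(x')\big),\qquad V(x)=w(x)\langle\pi,Q\rangle_x+1-\frac{\bar W(x)}K .$$
By backward induction, $0\le\hat Q_k\le2L-1$. Moreover, given $(x_k,a_k)$, the variable $\hat Q_k$ has mean $Q(x_k,a_k)$ and is independent of $(\iota(x_k),W(x_k))$. Rounding adds at most $1/4$ to a second moment. Therefore
$$\mathbb E\hat g(x,a)=w(x)Q(x,a),\qquad\mathbb E\langle\pi,\hat g^2\rangle_x\le4L^2|A|\,q(x)\,\mathbb EW(x)^2\le8L^2|A|\bar W(x). \tag{4}$$

*Comparing the two policies.* For any policy $\pi'$ with occupancy measure $q'$, telescoping gives
$$V(x_0)-\langle q',z\rangle=\sum_xq'(x)\big(V(x)-\langle\pi',Q\rangle_x\big).$$
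Since $0\le Q\le2L$ and $0\le w\le1$,
$$V(x)-\langle\pi^*,Q\rangle_x\le1+w(x)\langle\pi-\pi^*,Q\rangle_x-\bar W(x)/K,$$
$$V(x)-\langle\pi,Q\rangle_x\ge1-2L(1-w(x))-\bar W(x)/K .$$
Subtract the identity for $\pi$ from the identity for $\pi^*$. Using $q(x)(1-w(x))\le1/K$ and $q(x)\bar W(x)\le1$, we get
$$\langle q-q^*,z\rangle\le\sum_xq^*(x)\Big(w(x)\langle\pi-\pi^*,Q\rangle_x-\frac{\bar W(x)}K\Big)+\frac{3L|X|}K. \tag{5}$$

*Summing over epochs.* Index the complete epochs by $j=1,\dots,J$, where $J\le T/B$. The exponential weights bound for nonnegative losses gives, at every state,
$$\sum_j\langle\pi_j-\pi^*,\hat g_j\rangle_x\le\frac{\ln|A|}\eta+\frac\eta2\sum_j\langle\pi_j,\hat g_j^2\rangle_x .$$
By (4), the expectation of the last term is at most $\mathbb E\sum_j\bar W_j(x)/K$. This cancels the negative term in (5), so
$$\mathbb E\sum_j\langle q_j-q^*,z_j\rangle\le4L^3|A|K\ln|A|+3L|X|J/K .$$

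The probe is uniform among the main episodes and independent of the buffer. By (3), the main episodes of the complete epochs contribute at most
$$\gamma T+FB\big(4L^3|A|K\ln|A|+3L|X|J/K\big)$$
to the expected regret. There are at most $(J+1)(L+1)K+B$ other episodes, and each contributes at most $FL$. Substituting $K$ and $B$ gives the claimed bound.

Finally, by (4) the expected sum of all scores is at most $2L|X||A|T\le2T^2$. The cap is therefore reached with probability at most $2/T^2$, which adds at most $2FL/T$. ∎

To obtain the upper bound of Theorem 5.1, use Lemma 4.1(b) with $s=\lfloor\kappa m/\ln T\rfloor$, or the trivial bound $LT$. Since $m\le N\le(|X||A|)^2$ and $T^{1/4}\ge(|X||A|)^3$, we have $s\le K$, and the $T^{3/4}$ term is $O(LT/\sqrt m)$.

For Theorem 5.2, use Lemma 4.1(c). Take $s=c-1$ in part (a) and $s=\lfloor\kappa m/(L\ln T)\rfloor$ in part (b). In part (b), the assumption on $T$ again ensures $s\le K$ and absorbs the $T^{3/4}$ term.

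**Remark 5.1.** The linear term needs both unknown transitions and losses that depend on the next state. If $P$ is known, an exact subgradient gives $\gamma=0$.

If the losses depend only on $(x,a)$, store the empirical state-action frequencies $\hat q$ of Step 1, and let $Fz$ be a subgradient at $\hat q$. For such losses (3) holds with
$$\gamma=2F\,\mathbb E\sum_{x,a}|\hat q(x,a)-q(x,a)|\le2F\sqrt{L|X||A|/K}.$$
In both cases $O(|X||A|\ln T)$ bits give sublinear regret.

### 5.2 Bounding the Regret from Below

**Theorem 5.4.**

(a) If $d\ge2$ and $m\le\kappa N/\ln T$, then $\mathcal R^{MM}(m,T)\ge\kappa LT/\sqrt{m\ln T}$.

(b) If $d\ge(4T)^{10}$ and $m\le\kappa N$, then $\mathcal R^{MM}(m,T)\ge\kappa LT\min\{1,\sqrt{\ln d/m}\}$.

The lower bound of Theorem 5.1 follows from (a) when $d<(4T)^{10}$, and from (b) otherwise. Part (b) also shows that, with enough objectives, $\kappa N$ bits improve on the trivial regret $LT$ by at most a constant factor.

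**Theorem 5.5.** If $c$ is not an integer and $m\le S^2|A|/\ln^CT$, then $\mathcal R^{RISK}(m,T)\ge T/(m^c\ln^CT)$ for every $\alpha\in[0,1]$.

This gives the lower bound of Theorem 5.2, since $N/L\le S^2|A|$. Both theorems use the same family of MDPs and the same reduction.

**The MDPs.** Let $\Sigma$ be $\{\pm1\}$ or $\mathbb Z_3$, and let $h\ge1$ satisfy $h|\Sigma|+1\le S$. Each inner layer contains one *safe* state and the *risky* states $[h]\times\Sigma$. All other states are unreachable.

At $x_0$, one action leads to the safe state, and every other action leads to a uniformly random risky state. Safe states lead to safe states, and layer $L-1$ leads to $x_L$.

The remaining transitions are determined by a string $u$ over $\Sigma$. Its indices are the triples $e=(x,a,j)$, where $x$ is a risky state in layers $1,\dots,L-2$, $a\in A$ and $j\in[h]$. From $(x,a)$, the process draws $j$ uniformly and moves to the risky state $(j,u_{x,a,j})$ of the next layer.

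We write $\lambda$ for the probability that a policy enters the risky states, and $\lambda_t$ for this probability under $\pi_t$.

**The reduction.** There are two *worlds*, $\beta\in\{0,1\}$. The string $u$ is drawn once, from the same distribution in both. Given $u$, the variables $Y_1,\dots,Y_T$ are i.i.d. from a distribution $\mathcal D_\beta(u)$. The loss function $\ell_t$ is computed from $Y_t$ and fresh coins, by a rule that depends on neither $u$ nor $\beta$. Each world is a distribution over instances of our problem, so it suffices to prove a regret bound in one of them.

**Lemma 5.6.** Let $b=4m$. Suppose every $b$-bit round-trip protocol has advantage at most $\delta$ between the laws of $(u,Y_1)$ in the two worlds. Then for every $m$-bit learner and every $\chi:[0,1]\to[0,1]$, the expectations of $\frac1T\sum_t\chi(\lambda_t)$ in the two worlds differ by at most $T\delta$.

*Proof.* In hybrid $\tau$, draw $Y_t$ from $\mathcal D_1(u)$ for $t\le\tau$, and from $\mathcal D_0(u)$ afterwards. Hybrids $0$ and $T$ are the two worlds.

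To compare hybrids $\tau-1$ and $\tau$, give $u$ to Alice and $Y_\tau$ to Bob, and make the learner's seed public. Alice simulates the first $\tau-1$ episodes and the trajectory $U_\tau$. She sends $\mathrm{mem}_\tau$ and $U_\tau$, using at most $2m$ bits. Bob builds $\ell_\tau$ and returns $\mathrm{mem}_{\tau+1}$. Alice simulates the remaining episodes and accepts with probability $\frac1T\sum_t\chi(\lambda_t)$.

This is a $b$-bit round-trip protocol, so consecutive hybrids differ by at most $\delta$. ∎

*Proof of Theorem 5.4.* Take $\Sigma=\{\pm1\}$, $h=\lfloor(S-1)/2\rfloor$, $H=L-2$ and $b=4m$. The string $u$ is uniform, and its length is $n=2Hh^2|A|\ge N/16$.

*The losses.* Let $Y=(y^1,\dots,y^d)$ consist of strings in $\{\pm1\}^n$, and let $\vartheta\in[0,1]$ be chosen below. Only transitions that leave layers $1,\dots,L-2$ carry a loss. In objective $i$, a transition between safe states has loss $(1+\vartheta)/2$. A transition $(x,a,(j,v))$ between risky states has loss $(1+v\,y^i_{x,a,j})/2$. All other losses are zero.

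For a policy with $\lambda>0$, the weights $\omega_{x,a,j}=q(x,a)/(hH\lambda)$ form a probability vector. If $\lambda=0$, choose the probability vector $\omega$ arbitrarily. The criterion equals
$$f(q;\ell)=\frac H2\big(1+(1-\lambda)\vartheta+\lambda\,\Xi(\omega,Y)\big),\qquad\Xi(\omega,Y)=\max_i\sum_e\omega_eu_ey^i_e. \tag{6}$$
Let $\omega^*$ be the weights of the policy that always enters the risky states and then acts uniformly. It visits each risky state with probability at most $1/h$. Hence $\omega^*_e\le2/n$ and $\|\omega^*\|_2^2\le2/n$.

*Sufficient conditions.* We will construct $\mathcal D_0,\mathcal D_1$ and numbers $0\le\theta_0<\theta_1\le1$, with $\Delta=\theta_1-\theta_0$, such that:

1. For every $u$, $\beta$ and probability vector $\omega$, we have $\mathbb E_{\mathcal D_\beta(u)}\Xi(\omega,Y)\ge\theta_\beta$.
2. For every $u$, we have $\mathbb E_{\mathcal D_0(u)}\Xi(\omega^*,Y)\le\theta_0+\Delta/8$.
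3. Every $b$-bit protocol has advantage at most $1/(2T)$.

Given these, set $\vartheta=(\theta_0+\theta_1)/2$. Let $\bar\lambda_\beta$ be the expectation of $\frac1T\sum_t\lambda_t$ in world $\beta$. Compare the learner to the safe policy in world 1, and to the policy with weights $\omega^*$ in world 0. Since $Y_t$ is independent of $\pi_t$ given $u$, equation (6) yields
$$\mathbb E_1\hat R_{1:T}\ge\frac{HT}2\cdot\frac\Delta2\bar\lambda_1,\qquad\mathbb E_0\hat R_{1:T}\ge\frac{HT}2\Big(\frac\Delta2(1-\bar\lambda_0)-\frac\Delta8\Big).$$
By Lemma 5.6, $|\bar\lambda_1-\bar\lambda_0|\le1/2$. The two regrets therefore sum to at least $HT\Delta/16$, and one of them is at least $LT\Delta/96$.

*Part (a).* Let $r=2\lceil\log_2T\rceil\le b$ and $\epsilon=\frac1{32}\sqrt{r/b}$. Take $\nu_0,\nu_1$ from Fact 3.4(a). To sample from $\mathcal D_\beta(u)$, draw $\rho$ with $\rho/\epsilon\sim\nu_\beta$, and then draw $y$ that is $\rho$-correlated with $u$. Set $y^1=y$, and $y^i=-y$ for $i\ge2$. Then $\Xi(\omega,Y)=|\sum_e\omega_eu_ey_e|$.

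Let $\theta_\beta=\mathbb E_\beta|\rho|$, so that
$$\Delta\ge\kappa\epsilon/r\ge\kappa/\sqrt{m\ln T}.$$
Given $u$ and $\rho$, the products $u_ey_e$ are independent with mean $\rho$. Condition 1 is then Jensen's inequality. For Condition 2,
$$\mathbb E_0\,\Xi(\omega^*,Y)\le\theta_0+\|\omega^*\|_2\le\theta_0+\sqrt{2/n},$$
and $\sqrt{2/n}\le\Delta/8$ when $m\le\kappa N/\ln T$.

For Condition 3, the Taylor polynomial in Lemma 3.1 has the same expectation under the two laws of $\rho$. The advantage is thus at most $2\cdot8^{-r}\le1/(2T)$.

*Part (b).* Let $r=\min\{b,\lfloor\frac1{10}\log_2d\rfloor\}$. Then $2^r\ge2T\ge b$ and $r\ge6$. Use the two distributions of Lemma 3.2, and let the objectives beyond $d'=2^{10r}$ repeat $y^1$. That lemma gives Condition 3.

Condition 1 holds with $\theta_0=0$ and $\theta_1=\epsilon$, because the maximum is at least the term of $y^1$ in world 0, and at least the term of the correlated string in world 1. For Condition 2, the sub-Gaussian maximal inequality gives
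$$\mathbb E_0\,\Xi(\omega^*,Y)\le\|\omega^*\|_2\sqrt{2\ln d'}\le6\sqrt{r/n}.$$
This is at most $\epsilon/8$ when $m\le\kappa N$. Finally, $\Delta=\frac1{32}\sqrt{r/b}\ge\kappa\min\{1,\sqrt{\ln d/m}\}$. ∎

The proof of Theorem 5.5 follows the same plan with Lemma 3.3, and is given in Appendix B.

## 6 Conclusions and Future Work

We determined how the regret under convex performance criteria depends on the learner's memory. The total expected loss and integer risk exponents need no model. For the min-max criterion and non-integer exponents, a learner that cannot store a model pays a price in every episode. A replay buffer attains that price up to logarithmic factors, and up to powers of $L$ in the risk-sensitive case.

We did not optimize the $T^{3/4}$ term, and replacing it by $\sqrt T$ would extend the tight rates to shorter horizons. It would also be interesting to find the tradeoff for an arbitrary convex criterion. Our examples suggest that it is governed by how well the criterion can be approximated locally by polynomials.

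## References

- Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- Beckner, W. Inequalities in Fourier analysis. *Annals of Mathematics*, 1975.
- Bernstein, S. Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1938.
- Bonami, A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
- Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- Chakrabarti, A. and Regev, O. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Computing*, 2012.
- Even-Dar, E., Kakade, S. M., and Mansour, Y. Online Markov decision processes. *Math. Oper. Res.*, 2009.
- Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., and de Wolf, R. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.
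- Girish, U., Sinha, M., Tal, A., and Wu, K. Fourier growth of communication protocols for XOR functions. arXiv:2307.13926, 2023.
- Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M. I. Is Q-learning provably efficient? *NeurIPS*, 2018.
- Kapralov, M., Khanna, S., and Sudan, M. Streaming lower bounds for approximating MAX-CUT. *SODA*, 2015.
- Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- Levy, O., Rosenberg, A., Cohen, A., and Mansour, Y. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.
- Li, M. and Tsuchiya, T. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- Luo, H., Wei, C.-Y., and Lee, C.-W. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. *NeurIPS*, 2021.
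- Moreno, B. M., Eldowa, K., Gaillard, P., Brégère, M., and Oudjane, N. Online episodic convex reinforcement learning. *ICML*, 2025.
- Neu, G. and Bartók, G. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. *JMLR*, 2016.
- Peng, B. and Rubinstein, A. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.
- Raz, R. Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*, 2016.
- Razborov, A. A. On the distributional complexity of disjointness. *Theoretical Computer Science*, 1992.
- Rosenberg, A. and Mansour, Y. Online convex optimization in adversarial Markov decision processes. *ICML*, 2019.
- Sherstov, A. A. The pattern matrix method. *SIAM J. Computing*, 2011.
- Srinivas, V., Woodruff, D. P., Xu, Z., and Zhou, S. Memory bounds for the experts problem. *STOC*, 2022.
- Strehl, A. L., Li, L., Wiewiora, E., Langford, J., and Littman, M. L. PAC model-free reinforcement learning. *ICML*, 2006.
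- Zhang, M. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

## A Proof of Lemma 3.3

Write $\phi(\rho)=\sum_j\phi_j\rho^j$. We show that
$$|\phi_j|\le2\big(16n^{3/4}b^{1/4}\big)^j. \tag{7}$$
The Taylor remainder on $[0,\epsilon]$ is then at most $2\sum_{j>r}4^{-j}\le4^{-r}$.

**A bound for one message.** Partition a Boolean cube of dimension at most $n$ into at most $2^b$ sets $R$. Their Fourier coefficients satisfy
$$\sum_R\sum_{|I|=i}|\widehat{1_R}(I)|\le2(nb)^{i/2}. \tag{8}$$
To see this, take $\sigma=b^{-1/2}$. Cauchy–Schwarz and the inequality $\|\mathcal T_\sigma g\|_2\le\|g\|_{1+\sigma^2}$ of Bonami (1970) bound the inner sum by $n^{i/2}\sigma^{-i}\mu(R)^{1/(1+\sigma^2)}$. Now apply (2).

**Expanding the coefficient.** By averaging, we may fix the coins. Alice's message partitions her inputs into at most $2^b$ sets $\mathcal A$. For each $\mathcal A$, Bob's reply partitions his inputs into at most $2^b$ sets $\mathcal B$. The accepted inputs are the union of rectangles $\mathcal A'\times\mathcal B$, where $\mathcal A'\subseteq\mathcal A$ depends on $(\mathcal A,\mathcal B)$.

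For $v\in\mathbb Z_3$, let $\delta_v$ be the point mass at $v$, and put
$$\mathsf m_v=\tfrac12(\delta_{v+1}+\delta_{v-1}),\qquad\mathsf d_v=\tfrac12(\delta_{v+1}-\delta_{v-1}).$$
Then $|\mathsf d_v|=\mathsf m_v$ and $\mathsf m_v-\delta_v=\mathsf d_{v+1}-\mathsf d_{v-1}$. With $v$ uniform, the law of one pair $(u_e,y_e)$ is
$$\mathbb E_v\Big[\tfrac12\,\mathsf m_v\otimes\delta_v+\tfrac12\,\delta_v\otimes\mathsf m_v+2\rho\,\mathsf d_v\otimes\mathsf d_v\Big].$$
Indeed, its diagonal entries are $\rho/3$ and its other entries are $(1-\rho)/6$.

Draw $v\in\mathbb Z_3^n$ and $O\subseteq[n]$ uniformly and independently. For a disjoint union $I=I_1\sqcup I_2$, define three signed product measures by their factors at each coordinate $e$:

| | $e\in I_1$ | $e\in I_2$ | $e\in O\setminus I$ | other $e$ |
|---|---|---|---|---|
| $\mathsf a_I$ | $\mathsf d_{v_e}$ | $\mathsf d_{v_e}$ | $\mathsf m_{v_e}$ | $\delta_{v_e}$ |
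| $\mathsf b_I$ | $\mathsf d_{v_e}$ | $\mathsf d_{v_e}$ | $\delta_{v_e}$ | $\mathsf m_{v_e}$ |
| $\mathsf a_{I_1,I_2}$ | $\mathsf m_{v_e}-\delta_{v_e}$ | $\delta_{v_e}$ | $\mathsf m_{v_e}$ | $\delta_{v_e}$ |

None of them depends on $O\cap I$. Expanding the product law gives
$$\phi_j=2^j\sum_{|I|=j}\mathbb E\sum_{\mathcal A,\mathcal B}\mathsf a_I(\mathcal A')\,\mathsf b_I(\mathcal B).$$
Moreover,
$$|\mathsf a_I(\mathcal A')|\le|\mathsf a_I|(\mathcal A)=\sum_{I=I_1\sqcup I_2}\mathsf a_{I_1,I_2}(\mathcal A).$$
Hence $|\phi_j|\le2^j\sum_{i=0}^jE_i$, where
$$E_i=\sum_{|I_1|=i,\ |I_2|=j-i}\mathbb E\sum_{\mathcal A,\mathcal B}|\mathsf a_{I_1,I_2}(\mathcal A)|\,|\mathsf b_I(\mathcal B)|$$
and the outer sum is over disjoint pairs. We bound $E_i$ in two ways.

**Using Alice's message.** First sum out $\mathcal B$, using $\sum_{\mathcal B}|\mathsf b_I(\mathcal B)|\le1$. On $I_1$, expand $\mathsf m_{v_e}-\delta_{v_e}=\mathsf d_{v_e+1}-\mathsf d_{v_e-1}$. Since $v$ is uniform, this replaces those factors by $\mathsf d_{v_e}$ at the cost of a factor $2^i$. Next insert $2^i\,\mathbb I\{I_1\subseteq O\}$, which does not change the expectation.

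Now fix $I_2$, $v$ and $O$. Consider the Boolean cube on which $u_e\in\{v_e\pm1\}$ for $e\in O\setminus I_2$, and $u_e=v_e$ elsewhere. The signed measure of $\mathcal A$ is the Fourier coefficient at $I_1$ of its restriction to this cube. Summing over $I_1$ and $\mathcal A$ by (8), and then over $I_2$, gives
$$E_i\le2\cdot4^i\,n^{j-i}(nb)^{i/2}.$$

**Using Bob's message.** Insert $2^{j-i}\,\mathbb I\{I_2\cap O=\emptyset\}$, and fix $I_1$, $v$ and $O$. On this event $\mathsf a_{I_1,I_2}=\mathsf a_{I_1,\emptyset}$, which does not depend on $I_2$. Also $\sum_{\mathcal A}|\mathsf a_{I_1,\emptyset}(\mathcal A)|\le2^i$.

Fix $\mathcal A$. Draw $y_e\sim\mathsf m_{v_e}$ for $e\in I_1$, and set $y_e=v_e$ on $O\setminus I_1$. The remaining coordinates, with $y_e\in\{v_e\pm1\}$, form a Boolean cube. By the triangle inequality, $|\mathsf b_I(\mathcal B)|$ is at most the expected absolute Fourier coefficient at $I_2$ of the restriction of $\mathcal B$ to this cube. Summing over $I_2$ and $\mathcal B$ by (8), and then over $\mathcal A$ and $I_1$, gives
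$$E_i\le2\cdot2^j\,n^i(nb)^{(j-i)/2}.$$

Use the first bound when $i\ge j/2$, and the second otherwise. Since $b\le n$, in both cases $E_i\le2(4n^{3/4}b^{1/4})^j$. As $j+1\le2^j$, this proves (7). ∎

## B Proof of Theorem 5.5

**Parameters.** Let $b=4m$ and $r=\lceil C_1\ln T\rceil$, where $C_1$ is a large constant. Take $\nu_0,\nu_1$ from Fact 3.4(b), and put
$$\theta_\beta=\int x^c\,d\nu_\beta,\qquad\Delta=\theta_1-\theta_0\ge\kappa r^{-2c},\qquad\vartheta=\frac{\theta_0+\theta_1}2 .$$
Let $\Lambda=C_2\Delta^{-16}$ for a large constant $C_2$, so that $1\le\Lambda\le\ln^CT$.

Let $h$ be the least positive integer for which $n=3h^2|A|\ge\Lambda b$. Since $b\ge|A|$, we have $n\le4\Lambda b$. The assumption on $m$ then gives $h\le S/4$, and so $3h+1\le S$. With $\epsilon$ as in Lemma 3.3,
$$\epsilon\ge\frac1{256\Lambda b},\qquad n\epsilon\ge\frac{\Lambda^{1/4}}{64}\ge1. \tag{9}$$

**The two worlds.** Use the MDPs of Section 5.2 with $\Sigma=\mathbb Z_3$. The $n$ symbols that belong to layer 1 are uniform, and we now denote only these by $u$. All other symbols are fixed to $0$. To sample from $\mathcal D_\beta(u)$, draw $\rho$ with $\rho/\epsilon\sim\nu_\beta$, and then draw $y$ with agreement $\rho$.

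In each episode a fair coin selects one of two loss functions:

- On heads, a transition $(x,a,(j,v))$ between risky states with $x\in X_1$ has loss $\mathbb I\{v=y_{x,a,j}\}$.
- On tails, the transitions that leave the safe state of $X_1$ have loss $\epsilon\vartheta^{1/c}$.

All other losses are zero. Only one step carries a loss, so the criterion is $v_1^c$ for every $\alpha$.

**The loss of a policy.** On heads, $v_1$ has mean $\lambda\rho$ given $u$ and $\rho$. On tails, $v_1=(1-\lambda)\epsilon\vartheta^{1/c}$. By Jensen's inequality, for every $u$ and every policy the expected criterion is at least $\frac12\epsilon^c\Phi_\beta(\lambda)$, where
$$\Phi_\beta(\lambda)=\theta_\beta\lambda^c+\vartheta(1-\lambda)^c=\vartheta\big(\lambda^c+(1-\lambda)^c\big)+\big(\beta-\tfrac12\big)\Delta\lambda^c .$$

If the policy acts uniformly in the risky states, then on heads $v_1=\lambda Z/n$ with $Z\sim\mathrm{Bin}(n,\rho)$. Since $\rho\le\epsilon$ and $n\epsilon\ge1$, integrating Bernstein's tail bound gives $\|Z-n\rho\|_c\le C\sqrt{n\epsilon}$. By Minkowski's inequality,
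$$\mathbb E\big[(Z/(n\epsilon))^c\mid\rho\big]\le(\rho/\epsilon)^c+C(n\epsilon)^{-1/2}.$$
The expected criterion of such a policy is therefore at most $\frac12\epsilon^c\big(\Phi_\beta(\lambda)+C(n\epsilon)^{-1/2}\big)$.

**The comparators.** Use such policies, with $\lambda=\frac12+\tau$ in world 0 and $\lambda=\frac12-\tau$ in world 1. For $0\le\tau\le1/4$, Taylor's theorem gives
$$\Phi_0(\tfrac12+\tau)+\Phi_1(\tfrac12-\tau)\le2^{2-c}\vartheta+C\tau^2-\kappa\Delta\tau .$$
Choosing $\tau$ to be a small constant times $\Delta$ makes this at most $2^{2-c}\vartheta-\kappa_1\Delta^2$, where $\kappa_1>0$ depends only on $c$.

**The learner.** By Lemma 3.3 and the matching moments, every $b$-bit round-trip protocol has advantage at most $2\cdot4^{-r}$. Apply Lemma 5.6 with $\chi(\lambda)=\lambda^c$, and use $\lambda^c+(1-\lambda)^c\ge2^{1-c}$ and $\Delta\le1$. This gives
$$\sum_{\beta\in\{0,1\}}\mathbb E_\beta\Big[\frac1T\sum_t\Phi_\beta(\lambda_t)\Big]\ge2^{2-c}\vartheta-T4^{-r}.$$

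Subtracting the losses of the comparators,
$$\mathbb E_0\hat R_{1:T}+\mathbb E_1\hat R_{1:T}\ge\frac{T\epsilon^c}2\Big(\kappa_1\Delta^2-T4^{-r}-C(n\epsilon)^{-1/2}\Big).$$
For large $C_1$, the second term in the parentheses is at most $\kappa_1\Delta^2/4$. For large $C_2$, so is the third, by (9). Hence in one of the worlds the expected regret is at least $\kappa_1T\epsilon^c\Delta^2/8$. By (9), this is at least $T/(m^c\ln^CT)$. ∎
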